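\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,mathtools,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\Rn}{\mathcal{R}_n}
\newcommand{\Tn}{\mathcal{T}_n}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\Lin}{\mathfrak{L}}
\newcommand{\mue}{\mu_{\mathrm e}}
\newcommand{\mup}{\mu_{\mathrm p}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ISS}{\textsf{ISS}}

\title[ISS gains from finite-dimensional approximations]{Input-to-state stability gains from finite-dimensional approximations: a correction and a short proof}
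\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hillebrecht and Unger proposed to compute input-to-state stability (ISS) gains of linear parabolic systems with unbounded control operators from finite-dimensional approximations. We give a short proof of a corrected form of their result. For an $L^\infty$-admissible system and uniformly sectorial approximations, gain estimates pass to the limit as soon as the semigroups and the steady states converge, because the responses to step inputs then converge. If the approximations are also uniformly exponentially stable, one matrix estimate makes the gains explicit. For boundary control systems, the convergence of the steady states is immediate from the assumptions of Hillebrecht and Unger. We also give a short proof of their convergence theorem for the control operators, in full. Two counterexamples show that their gain theorem does not hold as printed: the consistency assumption for abstract control systems and the explicit constant both have to be changed.
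\end{abstract}

\maketitle

\section{Introduction}

Input-to-state stability (\ISS) \cite{Son89} bounds the state of a control system in terms of its initial value and its input. The infinite-dimensional theory is well developed \cite{JacNPS18,MirP20,Sch20}, but explicit bounds are mostly known for simple geometries. It is therefore natural to extract them from a discretization. Robustness properties of distributed parameter systems and of their numerical approximations were related in \cite{TanN07}. Explicit gains for unbounded control operators are the subject of the recent work of Hillebrecht and Unger \cite{HilU26}, whose motivation is error certification for physics-informed neural networks \cite{HilU25}.

Specifically, let $\cA$ generate an analytic semigroup on a Banach space $X$, and consider
\begin{equation}\label{eq:cs}
  \dot x(t)=\cA x(t)+\cB u(t),\qquad x(0)=x_0,
\end{equation}
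with inputs in a normed space $U$. The operator $\cB$ may be unbounded, as it is when \eqref{eq:cs} comes from a boundary control system
\begin{equation}\label{eq:bcs}
  \dot x(t)=\fA x(t),\qquad \fD x(t)=u(t),\qquad x(0)=x_0.
\end{equation}
The aim is to find \emph{\ISS{} gains} $\beta$ and $\gamma$ with
\begin{equation}\label{eq:iss}
  \|x(t)\|\le\beta(\|x_0\|,t)+\gamma(\|u\|_{L^\infty(0,t;U)})
\end{equation}
using only finite-dimensional approximations
\begin{equation}\label{eq:csn}
  \dot x_n(t)=\cA_nx_n(t)+\cB_nu(t),\qquad x_n(0)=\Pn x_0 .
\end{equation}
Here $\Pn$ maps $X$ to the discrete state space, and an operator $\En$ of norm at most $\mue$ maps back.

There are two theorems in \cite{HilU26}. The gain theorem \cite[Thm.~3.7]{HilU26} asserts that one may take
\begin{equation}\label{eq:HUgain}
  \gamma(s)=\mue\,\kappa\lim_{n\to\infty}\|(-\cA_n)^{-1+\alpha}\cB_n\|\,s
\end{equation}
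with an explicit $\kappa$, provided, among other things, that $\En\cB_n\to\cB$ strongly in the fractional power space $X_{-1+\alpha}$. The convergence theorem \cite[Thm.~4.1]{HilU26} verifies this proviso for boundary control systems. The argument there estimates the infinite-dimensional system and then approximates the ingredients of the estimate one at a time: the resolvent bound, the fractional powers, and the control operator.

We estimate the finite-dimensional system instead and take the limit in the trajectories. The response to a step input involves only the semigroup and the \emph{bounded} operator $-\cA^{-1}\cB$, which maps a constant input to its steady state. Thus no unbounded operator has to be approximated. The results are as follows.
\begin{enumerate}[label=(\roman*)]
\item Theorem~\ref{thm:cs} gives a gain of the form \eqref{eq:HUgain} for admissible systems and uniformly sectorial, uniformly exponentially stable approximations whose semigroups and steady states converge. Norm convergence of resolvents is not needed.
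\item Theorem~\ref{thm:bcs} gives the same gains for boundary control systems under a subset of the assumptions of \cite{HilU26}. It uses neither interpolation theory nor the convergence theorem. The latter is proved in full in Theorem~\ref{thm:conv}.
\item The gain theorem cannot be proved as printed, because it is false. Under its hypotheses, \eqref{eq:HUgain} can fail for every $\kappa$ (Section~\ref{sec:ce1}). Moreover, for each $\alpha<\frac12$ the printed $\kappa$ can be too small, even for boundary control systems (Section~\ref{sec:ce2}).
\end{enumerate}
Our version of the gain theorem therefore differs from the printed one in a hypothesis and in the constant. The new hypothesis, convergence of the steady states, holds exactly when the discrete responses to constant inputs converge to the true ones (Remark~\ref{rem:necessary}). The new constant is at most twice the one in \cite{HilU26} after an exponent there is corrected (Remark~\ref{rem:constant}).

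The setting is that of \cite{HilU26}, and the tools are classical. Testing a control operator on step inputs goes back at least to Weiss \cite{Wei89}. Consistency conditions related to ours, with rates, are used in the approximation of Riccati equations \cite{LasT00,BadR25}. Further sources are named where they are used.

\subsection*{Organization of the manuscript}
Section~\ref{sec:prelim} fixes the setting and the assumptions. Control systems are treated in Section~\ref{sec:cs} and boundary control systems in Section~\ref{sec:bcs}. Section~\ref{sec:examples} contains the heat equation and the counterexamples, and Section~\ref{sec:discussion} a discussion.

\subsection*{Notation}
We write $\Lin(X,Y)$ for the bounded operators from $X$ to $Y$, $\Lin(X)\coloneqq\Lin(X,X)$, and $R(\lambda,\cA)\coloneqq(\lambda\Id-\cA)^{-1}$. A semigroup has type $(M,-\omega)$ if $\|\cS(t)\|\le M\e^{-\omega t}$. Unit vectors are denoted by $\mathbf e_j$. Norms without subscript are those of the state and input spaces, or the associated operator norms. Real spaces are complexified when a resolvent is taken at a nonreal point.

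\section{Preliminaries and problem statements}\label{sec:prelim}

\subsection{Sectorial operators and fractional powers}
Put $S_\varsigma\coloneqq\{z\ne0 : |\arg z|<\varsigma\}$ for $\varsigma>0$, and $S_0\coloneqq(0,\infty)$. A closed, densely defined operator $-\cA$ is \emph{sectorial} of angle $\varsigma\in[0,\frac\pi2)$ if its spectrum lies in $S_\varsigma$ and $\lambda R(\lambda,-\cA)$ is bounded outside $\overline{S_{\varsigma'}}$ for each $\varsigma'\in(\varsigma,\pi)$. A family is \emph{uniformly sectorial} if these bounds are uniform over the family.

In this situation $\cA$ is invertible and generates a bounded analytic semigroup $\cS$, whose bound depends only on the angle and the resolvent bounds \cite[Prop.~II.4.3 and its proof]{EngN00}. For $\alpha\in(0,1]$, let $X_\alpha$ be $D((-\cA)^\alpha)$ with the norm $\|(-\cA)^\alpha\cdot\|$. The space $X_1$ is dense in $X$ and in $X_\alpha$. The following textbook facts, for $\alpha\in(0,1)$, are needed only for boundary control systems.
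\begin{enumerate}[label=(F\arabic*)]
\item $\|(-\cA)^{1-\alpha}\cS(t)\|\le c\,t^{\alpha-1}$ for some $c$ and all $t>0$ \cite[Ch.~2, Thm.~6.13]{Paz83}.
\item $\|x\|_{X_\alpha}\le c\,\|x\|^{1-\alpha}\|x\|_{X_1}^\alpha$ for some $c$ and all $x\in X_1$ \cite[Thm.~II.5.34]{EngN00}. Hence a bounded sequence in $X_1$ that converges in $X$ to an element of $X_1$ also converges in $X_\alpha$.
\item If $X$ is complex and $-\cA$ has bounded imaginary powers, then $X_\alpha$ is the complex interpolation space $[X,X_1]_\alpha$ \cite[Thm.~11.6.1]{MarS01}. Hence a family of operators that is bounded in $\Lin(X)$ and in $\Lin(X_1)$ is bounded in $\Lin(X_\alpha)$.
\end{enumerate}

\subsection{Control systems and their approximation}
Let $X_{-1}$ be the completion of $X$ in the norm $\|\cA^{-1}\cdot\|$. The semigroup extends to a semigroup $\cS_{-1}$ on $X_{-1}$. Its generator $\cA_{-1}\colon X\to X_{-1}$ is an isometric isomorphism, whose inverse we again denote by $\cA^{-1}$. We set $X_{-1+\alpha}\coloneqq\cA_{-1}X_\alpha$, with the norm $\|\cA^{-1}\cdot\|_{X_\alpha}$. By analyticity,
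\begin{equation}\label{eq:smoothing}
  \cS_{-1}(t)=\cA\cS(t)\cA^{-1}\in\Lin(X_{-1},X)\qquad\text{for }t>0 .
\end{equation}
For $\cB\in\Lin(U,X_{-1})$, the mild solution of \eqref{eq:cs} is
\[
  x(t;x_0,u)=\cS(t)x_0+\int_0^t\cS_{-1}(t-s)\cB u(s)\dd s .
\]
The system is \emph{$L^\infty$-admissible} if the integral belongs to $X$ for all $t>0$ and all strongly measurable, essentially bounded $u$. All our gains have the form $\beta(s,t)=M\e^{-\omega t}s$ with $\omega>0$ and $\gamma(s)=gs$. An admissible system that satisfies \eqref{eq:iss} with such gains is $L^\infty$-\ISS.

The systems \eqref{eq:csn} live on finite-dimensional spaces $X^n$, with $\cA_n\in\Lin(X^n)$ and $\cB_n\in\Lin(U,X^n)$. We write $\cS_n(t)\coloneqq\e^{t\cA_n}$ and denote the solution with initial value zero by $x_n(t;0,u)$. The operators $\Pn\in\Lin(X,X^n)$ and $\En\in\Lin(X^n,X)$ satisfy $\Pn\En=\Id$ and $\|\Pn x\|\to\|x\|$ for all $x\in X$.

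\subsection{Problem statements}
We keep the labels of \cite[Problems~2.18 and~2.19, Thm.~4.1]{HilU26}. Only (A5$'$) is new.

\begin{problem}\label{prob:cs}
Find \ISS{} gains for an $L^\infty$-admissible system \eqref{eq:cs} from the systems \eqref{eq:csn}, given that
\begin{enumerate}[leftmargin=3.2em]
\item[(A1)] $\|\Pn\|\le\mup$, $\|\En\|\le\mue$, and $\En\Pn x\to x$ for all $x\in X$;
\item[(A2)] $-\cA$ and the $-\cA_n$ are uniformly sectorial of angle $\varsigma\in[0,\frac\pi2)$;
\item[(A3)] $\En x_n\to x$ implies $\En\cS_n(t)x_n\to\cS(t)x$ for all $t\ge0$;
\item[(A5$'$)] $\En\cA_n^{-1}\cB_nv\to\cA^{-1}\cB v$ in $X$ for all $v\in U$.
\end{enumerate}
\end{problem}

In place of (A5$'$), the following two conditions are imposed in \cite{HilU26}. We assume neither.
\begin{enumerate}[leftmargin=3.2em]
\item[(A4)] $\En R(\lambda,-\cA_n)\Pn\to R(\lambda,-\cA)$ in norm, uniformly on a path in $\C\setminus\overline{S_\varsigma}$ from $\infty\e^{-i\delta}$ to $\infty\e^{i\delta}$, for some $\delta\in(\varsigma,\pi)$;
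\item[(A5)] for some $\alpha\in(0,1)$, $\En\cB_nv\to\cB v$ in $X_{-1+\alpha}$ for all $v\in U$.
\end{enumerate}

For the boundary control system \eqref{eq:bcs}, let $\fA\colon D(\fA)\subseteq X\to X$ be linear, and let $\fD\in\Lin(D(\fA),U)$ have a right inverse $\fD_0\in\Lin(U,D(\fA))$, where $D(\fA)$ carries the graph norm. The Fattorini trick \cite{Fat68,Sch20} turns \eqref{eq:bcs} into \eqref{eq:cs} with
\begin{equation}\label{eq:B}
  \cA=\fA|_{\ker\fD},\qquad \cB=\fA\fD_0-\cA_{-1}\fD_0 ,
\end{equation}
and \ISS{} of \eqref{eq:bcs} means \ISS{} of this system.

The pre-boundary closure discretization of \cite{HilU26} consists of a space $\tilde X^n$ and linear maps $\fA_n,\Rn\colon\tilde X^n\to X^n$ and $\fD_n\colon\tilde X^n\to U$. Here $\fD_n$ has a right inverse $\fD_{n,0}$, and $\fA_n=\cA_n\Rn$ on $\ker\fD_n$. The discrete control operator is
\begin{equation}\label{eq:Bn}
  \cB_n=\fA_n\fD_{n,0}-\cA_n\Rn\fD_{n,0}.
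\end{equation}
Indeed, $\fD_n\tilde x=v$ gives $\tilde x-\fD_{n,0}v\in\ker\fD_n$, and so $\fA_n\tilde x=\cA_n\Rn\tilde x+\cB_nv$.

\begin{problem}\label{prob:bcs}
Find \ISS{} gains for \eqref{eq:bcs} from this discretization, given (A1)--(A3) and
\begin{enumerate}[label=(B\arabic*),leftmargin=3.2em]
\item $\cA$ generates an analytic semigroup;
\item $\fD_0\in\Lin(U,X_\alpha)$ for some $\alpha\in(0,1)$;
\item $X$ is complex and $-\cA$ has bounded imaginary powers;
\item the operators $\En\cA_n\Pn$ are uniformly bounded in $\Lin(X_1,X)$ and in $\Lin(X,X_{-1})$;
\item $\En\Rn\fD_{n,0}v\to\fD_0v$ in $X_\alpha$ for all $v\in U$;
\item $\sup_n\|\fA_n\fD_{n,0}\|<\infty$;
\item $\En\cA_n^{-1}\fA_n\fD_{n,0}v\to\cA^{-1}\fA\fD_0v$ in $X$ for all $v\in U$.
\end{enumerate}
\end{problem}

\section{Approximation of \ISS{} gains for control systems}\label{sec:cs}

We solve Problem~\ref{prob:cs} in two steps. Lemma~\ref{lem:limit} carries any gain of the discrete systems over to the limit, and Lemma~\ref{lem:matrix} supplies an explicit discrete gain. The optimal gain of \eqref{eq:csn} has the slope
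\begin{equation}\label{eq:gn}
  g_n\coloneqq\sup\bigl\{\|x_n(t;0,u)\| : t>0,\ \|u\|_{L^\infty(0,t;U)}\le1\bigr\}\le\int_0^\infty\|\cS_n(t)\cB_n\|\dd t .
\end{equation}

\begin{lemma}\label{lem:limit}
In the setting of Problem~\ref{prob:cs}, let $g\coloneqq\mue\liminf_{n\to\infty}g_n$ be finite. Then
\[
  \|x(t;0,u)\|\le g\,\|u\|_{L^\infty(0,t;U)}\qquad\text{for all }t>0\text{ and }u\in L^\infty(0,t;U).
\]
\end{lemma}

\begin{proof}
If $u$ equals $v\in U$ on $[t_0,t_1)\subseteq[0,t]$ and vanishes elsewhere, then
\begin{equation}\label{eq:step}
  x(t;0,u)=\bigl(\cS(t-t_0)-\cS(t-t_1)\bigr)\cA^{-1}\cB v ,
\end{equation}
and the same formula holds for \eqref{eq:csn}. By (A5$'$), (A3), and linearity, $\En x_n(t;0,u)\to x(t;0,u)$ for every step function $u$ and every $t$. This proves the claim for step functions.

Now let $\|u\|_{L^\infty(0,t;U)}\le1$. Choose step functions $u_j\to u$ in $L^1(0,t;U)$. After radial projection onto the unit ball, we may assume $\|u_j(s)\|\le1$. Extend $u_j$ by zero beyond $t$. Since $x(t;0,u_j)\to x(t;0,u)$ in $X_{-1}$, \eqref{eq:smoothing} gives, for every $\delta>0$,
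\[
  \|\cS(\delta)x(t;0,u)\|=\lim_{j\to\infty}\|\cS(\delta)x(t;0,u_j)\|=\lim_{j\to\infty}\|x(t+\delta;0,u_j)\|\le g .
\]
As $x(t;0,u)\in X$ by admissibility, we can let $\delta\to0$.
\end{proof}

From now on, fix $\alpha\in(0,1)$ and $\theta\in(\frac\pi2,\pi-\varsigma)$, and put
\begin{equation}\label{eq:kappa}
\begin{gathered}
  D\coloneqq\sup_{n\in\N}\,\sup_{|\arg\lambda|=\theta}\|\lambda R(\lambda,\cA_n)\|,\qquad
  C\coloneqq\frac{D}{\pi|\cos\theta|},\\
  \kappa(M,\omega)\coloneqq\frac{C^{1-\alpha}}{\alpha}\Bigl(\frac{2M}{\alpha\omega}\Bigr)^{\alpha}.
\end{gathered}
\end{equation}
By (A2), $D$ is finite. The next lemma concerns matrices only. Its proof is the usual derivation of a moment inequality from an integral formula for fractional powers, cf.~\cite{Bal60}.

\begin{lemma}\label{lem:matrix}
Assume \textup{(A2)}, and let $\cS_n$ have type $(M_n,-\omega_n)$ with $\omega_n>0$. Then
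\[
  \int_0^\infty\|(-\cA_n)^{1-\alpha}\cS_n(t)\|\dd t\le\kappa(M_n,\omega_n).
\]
\end{lemma}

\begin{proof}
Cauchy's formula on the rays $\arg\lambda=\pm\theta$ gives
\[
  \|\cA_n\cS_n(t)\|=\Bigl\|\frac1{2\pi i}\int\e^{t\lambda}\lambda R(\lambda,\cA_n)\dd\lambda\Bigr\|
  \le\frac D\pi\int_0^\infty\e^{-tr|\cos\theta|}\dd r=\frac Ct .
\]
Hence $\|\cS_n(t)-\cS_n(t+r)\|\le\min\{p,qr\}$ with $p=2M_n\e^{-\omega_nt}$ and $q=C/t$. Inserting the matrix $-\cA_n$ into the identity $z^{1-\alpha}=\frac{1-\alpha}{\Gamma(\alpha)}\int_0^\infty(1-\e^{-rz})r^{\alpha-2}\dd r$, valid for $\operatorname{Re}z>0$, we obtain
\begin{equation}\label{eq:frac}
  \|(-\cA_n)^{1-\alpha}\cS_n(t)\|\le\frac{1-\alpha}{\Gamma(\alpha)}\int_0^\infty\|\cS_n(t)-\cS_n(t+r)\|\,r^{\alpha-2}\dd r .
\end{equation}
Splitting the integral at $r=p/q$ bounds the right-hand side by
\[
  \frac{p^\alpha q^{1-\alpha}}{\alpha\Gamma(\alpha)}=\frac{(2M_n)^\alpha C^{1-\alpha}}{\alpha\Gamma(\alpha)}\,t^{\alpha-1}\e^{-\alpha\omega_nt}.
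\]
The integral of this function over $t>0$ is $\kappa(M_n,\omega_n)$.
\end{proof}

The two lemmas give the corrected form of \cite[Thm.~3.7]{HilU26}.

\begin{theorem}\label{thm:cs}
In the setting of Problem~\ref{prob:cs}, let $\cS_n$ have type $(M_n,-\omega_n)$, and suppose that
\begin{equation}\label{eq:limits}
  M_n\to M,\qquad\omega_n\to\omega>0,\qquad b\coloneqq\liminf_{n\to\infty}\|(-\cA_n)^{-1+\alpha}\cB_n\|<\infty .
\end{equation}
Then \eqref{eq:cs} is $L^\infty$-\ISS{} with the gains
\begin{equation}\label{eq:gains}
  \beta(s,t)=\mue\mup M\e^{-\omega t}s,\qquad\gamma(s)=\mue\,\kappa(M,\omega)\,b\,s .
\end{equation}
\end{theorem}

\begin{proof}
As in \cite[Thm.~3.4]{HilU25}, (A1) and (A3) yield
\[
  \|\cS(t)x_0\|=\lim_{n\to\infty}\|\En\cS_n(t)\Pn x_0\|\le\mue\mup M\e^{-\omega t}\|x_0\| .
\]
By \eqref{eq:gn} and Lemma~\ref{lem:matrix}, $g_n\le\kappa(M_n,\omega_n)\|(-\cA_n)^{-1+\alpha}\cB_n\|$ for large $n$. Thus $\liminf_ng_n\le\kappa(M,\omega)b$, and Lemma~\ref{lem:limit} completes the proof.
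\end{proof}

The conditions $\omega>0$ and $b<\infty$ are implicit in \cite{HilU26}, since otherwise the formulas there do not define \ISS{} gains. The next two remarks compare the hypothesis (A5$'$) and the constant with the original ones. They are not used in any proof.

\begin{remark}\label{rem:necessary}
Under the other assumptions of Theorem~\ref{thm:cs}, (A5$'$) holds if and only if $\En x_n(1;0,v)\to x(1;0,v)$ for every constant input $v$. One direction was shown in Lemma~\ref{lem:limit}. For the other, \eqref{eq:step} gives
\[
  \En\cA_n^{-1}\cB_nv=-\sum_{k\ge0}\En\cS_n(k)\,x_n(1;0,v),\qquad
  \cA^{-1}\cB v=-\sum_{k\ge0}\cS(k)\,x(1;0,v).
\]
The terms converge by (A3), and for large $n$ they have a common geometric majorant. So (A5$'$) excludes only schemes that fail to approximate the trajectories of \eqref{eq:cs}.
\end{remark}

\begin{remark}\label{rem:constant}
The data used in \cite{HilU26} are $\hat M=\mue\mup M\ge M$ and
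\[
  \hat D=\mue\mup\sup_{n\in\N}\,\sup_{\lambda\notin\overline{S_\varsigma}}(1+|\lambda|)\|R(\lambda,-\cA_n)\|\ge D .
\]
Evaluating the integrals in \cite[Thm.~3.7]{HilU26}, with $\cos\theta$ read as $|\cos\theta|$, gives the first of the constants
\begin{equation}\label{eq:kappaHU}
  \kappa_{\mathrm{HU}}=\hat M\omega^{\alpha-1}+\frac{\hat D\,\Gamma(\alpha)^2}{\pi|\cos\theta|}\,\omega^{-\alpha},\qquad
  \kappa_*=\Bigl(\hat M+\frac{\hat D}{|\cos\theta|\sin(\pi\alpha)}\Bigr)\omega^{-\alpha}.
\end{equation}
It comes from using \cite[Lem.~3.1]{HilU26} with the exponent $\alpha$ where $1-\alpha$ is required. The required exponent leads to $\kappa_*$, and the two constants agree for $\alpha=\frac12$. The printed range of $\theta$ is $(\frac\pi2,\frac\pi2+\varsigma)$. We use $(\frac\pi2,\pi-\varsigma)$, where $\hat D$ controls $R(\lambda,\cA_n)$; this contains the printed range if $\varsigma\le\frac\pi4$.

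With $y=\alpha/(1-\alpha)$, the weighted arithmetic--geometric mean inequality gives
\[
  \omega^\alpha\kappa(M,\omega)\le2M+(1-\alpha)\Bigl(1+\frac1y\Bigr)^{y}\frac C\alpha\le2\Bigl(M+\frac C\alpha\Bigr)\le2\,\omega^\alpha\kappa_* .
\]
Here we used that $(1+1/y)^y$ is at most $2$ for $\alpha\le\frac12$ and at most $\e$ otherwise, and that $\sin(\pi\alpha)\le\pi\alpha$. Thus $\kappa(M,\omega)\le2\kappa_*$.

The proof of \cite[Lem.~3.1]{HilU26} also applies the resolvent constant of $\cA$ to $\cA+\omega\Id$, which is an additional assumption. If we grant the resulting estimate for the discrete systems, namely
\begin{equation}\label{eq:shifted}
  \|\cA_n\cS_n(s)\|\le\e^{-\omega_ns}(\omega_nM_n+C/s),
\end{equation}
then the factor $2$ disappears. Indeed, insert $\|\cS_n(t)-\cS_n(t+r)\|\le\int_t^{t+r}\|\cA_n\cS_n(s)\|\dd s$ into \eqref{eq:frac}. By Fubini's theorem, the integral in Lemma~\ref{lem:matrix} is at most
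\[
  \frac1{\Gamma(1+\alpha)}\int_0^\infty s^\alpha\|\cA_n\cS_n(s)\|\dd s\le\Bigl(M_n+\frac C\alpha\Bigr)\omega_n^{-\alpha}.
\]
Theorem~\ref{thm:cs} then holds with $(M+C/\alpha)\omega^{-\alpha}\le\kappa_*$ in place of $\kappa(M,\omega)$.
\end{remark}

\section{Approximation of \ISS{} gains for boundary control systems}\label{sec:bcs}

\subsection{Convergence of the steady states}
For boundary control systems no new hypothesis is needed, because (A5$'$) is obtained by subtracting (B5) from (B7). This solves Problem~\ref{prob:bcs} without (B3), (B4), and (B6).

\begin{theorem}\label{thm:bcs}
Let $\cB$ and $\cB_n$ be given by \eqref{eq:B} and \eqref{eq:Bn}, and assume \textup{(A1)--(A3)}, \textup{(B1)}, \textup{(B2)}, \textup{(B5)}, and \textup{(B7)}. Then the system is $L^\infty$-admissible and satisfies \textup{(A5$'$)}. In particular, if $\cS_n$ has type $(M_n,-\omega_n)$ and \eqref{eq:limits} holds, then \eqref{eq:bcs} is $L^\infty$-\ISS{} with the gains \eqref{eq:gains}.
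\end{theorem}

\begin{proof}
By (B7) and (B5), for $v\in U$,
\[
  \En\cA_n^{-1}\cB_nv=\En\cA_n^{-1}\fA_n\fD_{n,0}v-\En\Rn\fD_{n,0}v\longrightarrow\cA^{-1}\fA\fD_0v-\fD_0v=\cA^{-1}\cB v
\]
in $X$. Admissibility follows in the standard way, cf.~\cite[Prop.~2.13]{Sch20}: (B2) gives $\cA^{-1}\cB\in\Lin(U,X_\alpha)$, so $\|\cS_{-1}(t)\cB\|_{\Lin(U,X)}\le c\,t^{\alpha-1}$ by \eqref{eq:smoothing} and (F1), and this bound is locally integrable. Now apply Theorem~\ref{thm:cs}.
\end{proof}

\subsection{Convergence of the control operators}
The gains no longer depend on \cite[Thm.~4.1]{HilU26}, but that theorem also has a short proof, which does not need (A4). The use of (F2) and (F3) is taken from \cite{HilU26}. We organize the argument around one sequence of operators that tends strongly to the identity.

\begin{theorem}\label{thm:conv}
In the setting of Problem~\ref{prob:bcs}, $\En\cB_nv\to\cB v$ in $X_{-1+\alpha}$ for every $v\in U$.
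\end{theorem}

\begin{proof}
By (B4), the operators $\Tn\coloneqq\cA^{-1}\En\cA_n\Pn$ are uniformly bounded on $X$ and on $X_1$. By (B3) and (F3), they are uniformly bounded on $X_\alpha$.

\smallskip\noindent\textbf{Step 1: $\Tn\to\Id$ strongly on $X$ and on $X_\alpha$.}
Let $x\in X_1$, $y=x-\cA x$, and
\[
  w_n\coloneqq\En R(1,\cA_n)\Pn y=\int_0^\infty\e^{-t}\En\cS_n(t)\Pn y\dd t .
\]
By (A1)--(A3) and dominated convergence, $w_n\to R(1,\cA)y=x$ in $X$. Therefore
\[
  \Tn x=\Tn(x-w_n)+\cA^{-1}(w_n-\En\Pn y)\longrightarrow\cA^{-1}(x-y)=x
\]
in $X$, and by (F2) also in $X_\alpha$. The claim follows because $X_1$ is dense in both spaces.

\smallskip\noindent\textbf{Step 2: Conclusion.}
Put $p_n=\En\cA_n^{-1}\fA_n\fD_{n,0}v$ and $q_n=\En\Rn\fD_{n,0}v$, so that
\[
  \cA^{-1}\En\cB_nv=\Tn p_n-\Tn q_n .
\]
Step~1 and (B5) give $\Tn q_n\to\fD_0v$ in $X_\alpha$. Step~1 and (B7) give $\Tn p_n\to\cA^{-1}\fA\fD_0v$ in $X$. Since $\Tn p_n=\cA^{-1}\En\fA_n\fD_{n,0}v$ is bounded in $X_1$ by (B6), this convergence holds in $X_\alpha$ by (F2). Thus $\cA^{-1}\En\cB_nv\to\cA^{-1}\cB v$ in $X_\alpha$, which is the assertion.
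\end{proof}

\section{Examples: the heat equation and two counterexamples}\label{sec:examples}

\subsection{Dirichlet controlled heat equation}
Lemma~\ref{lem:limit} can give the optimal gain. On $X=L^2(0,1)$, consider
\[
  \dot x=\partial_\xi^2x,\qquad x(t,0)=0,\qquad x(t,1)=u(t),
\]
with $(\fD_0v)(\xi)=v\xi$. Then $-\cA^{-1}\cB=\fD_0$. The $k$th sine coefficient of $\xi$ has modulus proportional to $1/k$, so (B2) holds exactly for $\alpha<\frac14$. (The value $\alpha=\frac12$ used in \cite[Sec.~5]{HilU26} is thus not available.) Admissibility follows as in Theorem~\ref{thm:bcs}.

Take $X^n=\C^{n-1}$ with $\|x\|^2=\frac1n\sum_j|x_j|^2$, and the finite differences
\[
  \cA_n=n^2\operatorname{tridiag}(1,-2,1),\qquad\cB_n=n^2\mathbf e_{n-1}.
\]
Let $\En x$ equal $x_j$ on the interval of length $1/n$ centered at $j/n$, and zero elsewhere. Let $\Pn$ average over these intervals. Then $\En$ is isometric, and (A1) holds with $\mue=\mup=1$. The generators are self-adjoint and negative definite, which gives (A2). The samples of $\sin(k\pi\xi)$ are eigenvectors of $\cA_n$, with eigenvalues $-4n^2\sin^2(\frac{k\pi}{2n})\to-k^2\pi^2$. By density and contractivity, this gives (A3). Finally, $-\cA_n^{-1}\cB_n=(j/n)_{j=1}^{n-1}$, which gives (A5$'$).

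The entries of $\cS_n(t)\cB_n$ are nonnegative, so constant inputs are the worst case, as in \cite{MirKK19}. For $|u|\le1$, we have entrywise
\[
  |x_n(t;0,u)|\le\int_0^\infty\cS_n(s)\cB_n\dd s=(j/n)_{j=1}^{n-1}.
\]
Hence $g_n^2\le\frac1n\sum_{j<n}(j/n)^2\le\frac13$, and Lemma~\ref{lem:limit} yields $\gamma(s)=s/\sqrt3$. This is the known gain \cite{KarK17,JacNPS18}. It is optimal, because the steady state $\xi$ has norm $1/\sqrt3$.

\subsection{Conditions (A4) and (A5) do not suffice}\label{sec:ce1}
Fix $\alpha\in(0,1)$. Let $X=\ell^2$, $U=\C$, $\cA=-\operatorname{diag}(1,2,\dots)$, and $\cB=\mathbf e_1$. For $n\ge2$, let $X^n=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_n\}$, with the orthogonal projection $\Pn$ and the inclusion $\En$. Put $\varepsilon_n=n^{-(1-\alpha)/2}$. Let $Q_n$ be the rotation in the plane of $\mathbf e_1$ and $\mathbf e_n$ with $Q_n\mathbf e_n=\varepsilon_n\mathbf e_1+\sqrt{1-\varepsilon_n^2}\,\mathbf e_n$, and define
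\[
  \cA_n=Q_n\cA Q_n^*|_{X^n},\qquad\cB_n=\varepsilon_n^{-1}Q_n\mathbf e_n .
\]
Condition (A1) is clear. The generators are self-adjoint with spectrum in $(-\infty,-1]$. So (A2) holds with $\varsigma=\frac\pi4$, $\hat D$ is finite, and we can take $M_n=\omega_n=1$. Since $\|Q_n-\Id\|\to0$, (A3) holds. So does (A4), because
\[
  \|\En R(\lambda,-\cA_n)\Pn-R(\lambda,-\cA)\|\le2\|Q_n-\Id\|+\tfrac1n\qquad\text{for }\operatorname{Re}\lambda\le0 .
\]
Moreover,
\[
  \|\En\cB_n-\cB\|_{X_{-1+\alpha}}\le\varepsilon_n^{-1}n^{\alpha-1}=\varepsilon_n,\qquad
  \|(-\cA_n)^{-1+\alpha}\cB_n\|=\varepsilon_n^{-1}n^{\alpha-1}=\varepsilon_n .
\]
The first relation is (A5), so all hypotheses of \cite[Thm.~3.7]{HilU26} hold. By the second, \eqref{eq:HUgain} gives $\gamma=0$ for every $\kappa$. But the input $u\equiv1$ produces $x(t;0,u)=(1-\e^{-t})\mathbf e_1\ne0$. For a counterexample with a nonzero limit, add $\eta\mathbf e_1$ to both $\cB$ and $\cB_n$, where $0<\eta<1/\kappa$. The claimed slope is then $\kappa\eta<1$, while the true one is $1+\eta$.

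The step that fails is in the proof of \cite[Lem.~3.5]{HilU26}, which asserts that $\En(-\cA_n)^{-1+\alpha}\Pn(-\cA)^{1-\alpha}\to\Id$ in norm. These operators have finite rank, so this is impossible when $\dim X=\infty$.

\subsection{The printed constant is too small}\label{sec:ce2}
Fix $\alpha<\frac12$, $\varsigma=\frac\pi4$, and $\theta\in(\frac\pi2,\frac{3\pi}4)$. Let $N$ be the nilpotent shift on Euclidean $\C^m$, and let $G=(\Id-N)^{1/4}$. This matrix has three properties.
\begin{enumerate}[label=(\alph*)]
\item $\|\lambda R(\lambda,G)\|\le1/\sin\frac\pi8<3$ for $|\arg\lambda|\ge\frac\pi4$. This follows from von Neumann's inequality $\|f(N)\|\le\sup_{|z|<1}|f(z)|$ for holomorphic $f$, since $|\arg(1-z)^{1/4}|<\frac\pi8$ on the unit disc.
\item There is $L_m$ with $\|\e^{-tG}\|\le L_m\e^{-t/2}$ for $t\ge0$ and $\|R(\lambda,G)\|\le L_m$ for $|\arg\lambda|\ge\frac\pi4$, since the spectrum of $G$ is $\{1\}$.
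\item $\|G^{-\alpha}\|\to\infty$ as $m\to\infty$. To see this, apply $G^{-\alpha}$ to $(1,\dots,1)^\top$ and note that the Taylor coefficients of $(1-z)^{-\alpha/4}$ are positive with divergent sum.
\end{enumerate}
For $c>0$, let $X=\ell^2(\N;\C^m)$, $U=\C^m$, and
\[
  \cA=-\operatorname{diag}(ckG)_{k\ge1},\qquad\fD_0v=\bigl(k^{-1}(cG)^{-\alpha}v\bigr)_{k\ge1}.
\]
Then $(-\cA)^\alpha\fD_0v=(k^{\alpha-1}v)_{k\ge1}\in X$, while $\fD_0v\notin X_1$ for $v\ne0$. Setting $\fA(x+\fD_0v)=\cA x$ and $\fD(x+\fD_0v)=v$ for $x\in X_1$ and $v\in U$ defines a boundary control system.

Let $X^n$ consist of the first $n$ blocks, with the orthogonal projection $\Pn$, the inclusion $\En$, and $\cA_n=\cA|_{X^n}$. On $\tilde X^n=X^n\times U$, put
\begin{gather*}
  \Rn(x,v)=x,\qquad\fD_n(x,v)=v,\\
  \fA_n(x,v)=\cA_n(x-\Pn\fD_0v),\qquad\fD_{n,0}v=(\Pn\fD_0v,v).
\end{gather*}
Properties (a) and (b) give (A2), (A4), and (B1). Conditions (A1), (A3), (B2), (B4), and (B5) hold because $\Pn$ commutes with $\cA$ and $\fD_0$ maps into $X_\alpha$. We have (B3) because $(ckG)^{is}=(ck)^{is}G^{is}$, and (B6) and (B7) because $\fA\fD_0=0$ and $\fA_n\fD_{n,0}=0$. By Section~\ref{sec:bcs}, (A5) and (A5$'$) hold as well.

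The constants are
\[
  \mue=\mup=1,\qquad\hat M=L_m,\qquad\omega=\frac c2,\qquad\hat D\le3+\frac{L_m}c,\qquad b^2=\sum_{k\ge1}k^{2\alpha-2}.
\]
Since $2\alpha-1<0$, \eqref{eq:kappaHU} gives
\[
  \limsup_{c\to\infty}\,c^\alpha\kappa_{\mathrm{HU}}\,b\le\frac{6\,\Gamma(\alpha)^2\,b}{\pi|\cos\theta|},
\]
and this bound does not depend on $m$. On the other hand, a constant input $v$ drives the state to $\fD_0v$. Every valid gain therefore satisfies $c^\alpha\gamma(1)\ge c^\alpha\|\fD_0\|\ge\|G^{-\alpha}\|$. By (c), formula \eqref{eq:HUgain} with $\kappa=\kappa_{\mathrm{HU}}$ fails if we choose first $m$ and then $c$ large enough.

\section{Discussion}\label{sec:discussion}

The transfer of \ISS{} gains from a discretization rests on the identity \eqref{eq:step}. In Lemma~\ref{lem:limit}, condition (A2) serves only to make the generators invertible and $\cS$ analytic, and analyticity is used only to pass from step functions to bounded inputs. The explicit constant is then a question about matrices. Any better bound for the discrete gains $g_n$ carries over directly, as the heat equation shows.

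Two questions about that constant are not settled here. We have not determined whether $\kappa_*$ is valid without the additional estimate \eqref{eq:shifted}, that is, whether the factor $2$ in Remark~\ref{rem:constant} can be removed. Nor have we determined whether $\kappa_{\mathrm{HU}}$ is valid under (A5$'$) when $\alpha\ge\frac12$, since Section~\ref{sec:ce2} covers only $\alpha<\frac12$.

\end{document}
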